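\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,float}
\usepackage[noend]{algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}
\newcommand{\Z}{\mathbb Z}
\newcommand{\Q}{\mathbb Q}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\newcommand{\fp}{\operatorname{fp}}
\newcommand{\ind}{\operatorname{ind}}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\Kpar}{K_{\rm par}}
\newcommand{\Ktile}{K_{\rm tile}}
\newcommand{\Kset}{K_{\rm set}}

\title{Parallelepipeds missing HBL lower bounds:\\ the worst constant for rank one maps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Demmel and Rusciano showed that parallelepiped tiles attain the H\"older-Brascamp-Lieb (HBL) communication bound for nested loops up to a constant factor. We determine how bad this constant can be when every array has one index, the loop nest is fixed, and the memory size tends to infinity. With $d$ loops and subscript coefficients at most $H$, a plain cube is within a factor $(dH)^d$ of the HBL bound on tile size. For every $\eps>0$, all large $d$ and every $H\ge1$, we construct a nest on which all parallelepipeds miss the bound by at least $(dH)^{(1-\eps)d}$, while another translational tile misses it by at most $(dH)^{\eps d}$. In the other direction, if arbitrary sets come within a factor $K$ of the bound, then parallelepipeds come within $d^{2d}K^d$. For two loops the square is necessary, and the worst ratio between the best tile and the best parallelogram is $\Theta(H)$.
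\end{abstract}

\section{Background: The Constant in the HBL Bound}

Consider $d$ nested loops without data dependencies, in which iteration $x\in\Z^d$ accesses the entries $A_1[\phi_1(x)],\dots,A_n[\phi_n(x)]$. Throughout, every array has one index. Thus a \emph{nest} is a list of non-zero linear forms $\phi_i:\Z^d\to\Z$ with trivial common kernel. A \emph{basis} is a set of $d$ independent forms from the list. The \emph{footprint} of a finite set $S\subset\Z^d$ is
\[
\fp(S):=\max_i|\phi_i(S)|.
\]
For these maps the HBL exponent is $d$, and the HBL bound \cite{CDKSY13,CDKSY15} gives $|S|\le\fp(S)^d$.

A \emph{tile} is a finite set whose translates can partition $\Z^d$. A \emph{parallelepiped} is a set
\begin{equation}\label{par}
S=\{a_1v_1+\dots+a_dv_d \mid a_k\in\Z,\ 0\le a_k<N_k\}
\end{equation}
with independent edges $v_k\in\Z^d$ and positive integers $N_k$. The edges may generate any full rank subgroup, and $N_k=1$ is allowed. This includes every shape used by Demmel and Rusciano \cite{DR}, who show that such sets are tiles.

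\begin{definition}[Loss]
The loss of a class of finite sets is $\liminf \fp(S)^d/|S|$, taken over $S$ in the class as $|S|\to\infty$. We write $\Kset$, $\Ktile$ and $\Kpar$ for the losses of all sets, of tiles and of parallelepipeds.
\end{definition}

Suppose all coefficients have absolute value at most $H$. A cube of side $N$ then has footprint at most $dHN$, so
\begin{equation}\label{trivial}
1\le\Kset\le\Ktile\le\Kpar\le(dH)^d.
\end{equation}
One might expect that well chosen edges would bring $\Kpar$ close to $\Ktile$. Our main result is that the gap between them can take up nearly the whole range in (\ref{trivial}), in both parameters at once.

\begin{theorem}[Separation Theorem]\label{main}
For each $\eps\in(0,1)$ there is $d_0$ with the following property. For all integers $d\ge d_0$ and $H\ge1$ there is a nest of $n=O_\eps(d\log d)$ forms on $\Z^d$, with coefficients in $\{0,\dots,H\}$, such that for all sufficiently large $M$:
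\begin{itemize}
\item[(a)] some tile with $\fp(S)\le M$ has $|S|\ge M^d(dH)^{-\eps d}$;
\item[(b)] every parallelepiped with $\sum_i|\phi_i(S)|\le nM$ has $|S|\le M^d(dH)^{-(1-\eps)d}$.
\end{itemize}
Hence the largest possible value of $\Kpar/\Ktile$ is $(dH)^{(1-o(1))d}$ as $d\to\infty$, uniformly in $H$.
\end{theorem}

Part (b) lets the parallelepiped divide a total memory of $nM$ among the arrays in any way, as in the definition of exact optimality in \cite{DR}. When each tile loads its own data, the cost per iteration is $\sum_i|\phi_i(S)|/|S|$, so the gap is also a gap in communication. The second result limits the gap on every nest.

\begin{theorem}[Power Law]\label{power}
Every nest satisfies $\Kpar\le d^{2d}\Kset^{\,d}$. Consequently, if its coefficients have absolute value at most $H$, then $\Kpar/\Kset\le d^2(dH)^{d-1}$.
\end{theorem}

For $d=2$ both inequalities are sharp up to absolute constants. This is shown by a small example with four arrays in Appendix \ref{examples}. By Theorem \ref{main}, the exponent of $\Kset$ cannot be made independent of $d$. We do not determine its best value for $d\ge3$.

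\section{Background: Known Tilings and Related Gaps}

The earlier results on HBL tilings that we know of are positive.
\begin{itemize}
\item For coordinate projections, rectangular tiles attain the bound up to a constant \cite{CDKSY13}, even with arbitrary loop bounds \cite{DD20}.
\item For arbitrary linear maps, parallelepipeds attain it up to an unspecified constant. They attain the exact constant for $d$ independent rank one maps, and for rank $d-1$ maps with independent kernels \cite{DR}.
\item For strided convolutions, optimal tilings are obtained by splitting a loop index into a quotient and a remainder \cite{DD18}. Our tiles extend this splitting to several moduli.
\end{itemize}

The closest negative result is due to Lovett and Regev \cite{LR}. They show that the points of a random lattice in a ball cannot be approximated by a generalized arithmetic progression of rank $O(d)$ to within less than $d^{\Omega(d)}$; see also \cite{vHK}. That result concerns one given set. A loop tile may lie in any sublattice and need only have small images. Moreover, by the discrete John theorem \cite[Theorem 1.6]{TV08}, the lattice points of an origin-symmetric convex body contain a translated parallelepiped with a share of the points depending only on $d$. So the dependence on $H$ in Theorem \ref{main} is a different phenomenon, and for fixed $d$ it affects all such convex tiles too. We know of no earlier unbounded separation between $\Kpar$ and $\Ktile$.

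Several ingredients have precedents. Section \ref{prefix} combines a distance argument for turbo codes \cite{KU} with the dyadic decomposition used for the discrepancy of permutations \cite{Boh}. Naor and Regev \cite{NR} used codes to build tiles of small surface area. Section \ref{torus} resembles the problem of cutting all winding cycles of a torus \cite{FKO}. Section \ref{sets} uses a decomposition into non-interacting pieces, as in \cite{GS}, and equidistribution in residue classes, as in work on sums of dilates \cite{BS}.

\section{Measuring Parallelepipeds by Indices}

We first show that the loss of a parallelepiped is governed by the lattice its edges generate. A \emph{lattice} is a finitely generated subgroup of $\Q^d$ of rank $d$.

\begin{definition}[Weight and Index]
Fix a nest and a lattice $\Lambda$. For a form $\phi$, define $g(\phi)>0$ by $\phi(\Lambda)=g(\phi)\Z$, and put $\tilde\phi=\phi/g(\phi)$. The weight of $v\in\Lambda$ is $\|v\|=\sum_i|\tilde\phi_i(v)|$. For an independent set $F$ of forms, $\ind_\Lambda(F)$ is the index of $\{(\tilde\phi(v))_{\phi\in F}\mid v\in\Lambda\}$ in $\Z^F$. Finally,
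\[
I(\Lambda):=\max_{\text{bases }B}\ind_\Lambda(B),\qquad I:=\min_\Lambda I(\Lambda).
\]
\end{definition}

Indices are positive integers, unchanged when $\Lambda$ or a form is rescaled. For a basis,
\begin{equation}\label{formula}
\ind_\Lambda(B)=|\det B|\cdot\operatorname{covol}(\Lambda)\Big/\prod_{\phi\in B}g(\phi).
\end{equation}
Suppose $F_1,\dots,F_k$ are disjoint subsets of a basis. The joint image of $\Lambda$ lies in the product of the separate images, so
\begin{equation}\label{super}
\prod_j\ind_\Lambda(F_j)\le I(\Lambda).
\end{equation}

\begin{lemma}[Footprint Lemma]\label{foot}
For each nest and $C\ge1$ there is $C'$ such that the following holds. Let $S$ be a parallelepiped (\ref{par}) with $\fp(S)>C^2$ and $\fp(S)^d\le C|S|$, and let $\Lambda$ be generated by its edges. Then for every basis $B$,
\begin{gather}
|S|\cdot\ind_\Lambda(B)\le\prod_{\phi\in B}\bigl(|\phi(S)|+C'\bigr),\label{rows}\\
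|S|\cdot\prod_k\|v_k\|\le\Bigl(\frac1d\sum_i\bigl(|\phi_i(S)|+C'\bigr)\Bigr)^d.\label{cols}
\end{gather}
\end{lemma}

\begin{proof}
Put $M=\fp(S)$. Some form is non-zero on $v_k$, so $N_k\le M$. Since $\prod N_k\ge M^d/C$, every $N_k\ge M/C>C$.

Fix a form $\phi$ and put $a_k=|\tilde\phi(v_k)|$. These integers have gcd one. After reflecting coordinates, $|\phi(S)|$ is the number of values of $\sum a_kx_k$ with $0\le x_k<N_k$. Suppose $k\ne l$ and $a_k/a_l=b/c$ in lowest terms, with $b,c>0$. The numbers $bx+cy$ with $0\le x<N_k$ and $0\le y<\min(b,N_l)$ are distinct. Thus $\min(b,N_l)\le M/N_k\le C$, which forces $b\le C$. Likewise $c\le C$. So there are only finitely many possible vectors $(a_k)$.

For each of them, the integer points of any hyperplane $\sum a_kx_k=h$, $h\in\Z$, form a coset of one fixed group of rank $d-1$. They therefore come within a bounded distance $\rho$ of every point of the hyperplane. Hence $h$ is a value whenever its hyperplane meets $\prod_k[\rho,N_k-1-\rho]$. If this box is empty then $M$ is bounded. In either case, for a suitable $C'$,
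\[
\sum_k|\tilde\phi(v_k)|N_k\le|\phi(S)|+C'.
\]
The left side of (\ref{rows}) is the absolute determinant of $(\tilde\phi(v_k)N_k)_{\phi\in B,\,k}$, which is at most the product of the $\ell_1$ norms of the rows. For (\ref{cols}), sum the last display over all forms and apply the AM-GM inequality to the numbers $\|v_k\|N_k$.
\end{proof}

\begin{proposition}\label{index}
Every nest satisfies $I\le\Kpar\le d^{2d}I$.
\end{proposition}

\begin{proof}
The first inequality follows from (\ref{rows}). For the second, choose $\Lambda\subset\Z^d$ with $I(\Lambda)=I$, and a basis $B$ of index $I$. By Cramer's rule, every $\tilde\phi_i$ is a combination of the $\tilde\phi$, $\phi\in B$, with coefficients in $[-1,1]$.

The norm $\max_{\phi\in B}|\tilde\phi(v)|$ has a unit ball of volume $2^d\operatorname{covol}(\Lambda)/I$. By Minkowski's second theorem, $\Lambda$ has independent vectors $v_k$ whose norms $\lambda_k$ satisfy $\prod\lambda_k\le I$. Then $|\tilde\phi_i(v_k)|\le d\lambda_k$ for all $i$. Taking $N_k=\lceil M/(d^2\lambda_k)\rceil$ gives footprint at most $M+1$ and at least $M^d/(d^{2d}I)$ points.
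\end{proof}

\section{The Worst Case in General}

By (\ref{cols}), we want a nest in which most edges of any efficient parallelepiped have large weight. One construction makes many terms of the weight non-zero, which gives the factor $d^d$. A second makes the terms large, which gives $H^d$. We then take their tensor product.

\subsection{Prefix Sums}\label{prefix}

Let $\delta=2^{-13}$. For a positive integer $q$, put $t=\lceil\log_2(3q)\rceil$. An ordering of the coordinates of $\R^q$ defines $q$ independent forms, namely the sums of the first $j$ coordinates for $j=1,\dots,q$.

\begin{lemma}[Prefix Lemma]\label{code}
There are $t$ orderings whose list $W$ of $tq$ prefix sums satisfies:
\begin{itemize}
\item[(i)] for each non-zero $v\in\R^q$, at least $\delta tq$ members $w$ of $W$ have $w(v)\ne0$;
\item[(ii)] each $\xi\in\R^q$ is congruent modulo $\Z^q$ to some $\xi'$ with $|w(\xi')|\le t^3$ for all $w\in W$.
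\end{itemize}
\end{lemma}

\begin{proof}
Choose the orderings independently and uniformly. Fix a set $U$ of $k\ge1$ coordinates, and let $j_1<\dots<j_k$ be its positions in one ordering. Put $j_0=0$, $j_{k+1}=q+1$ and $g_l=j_{l+1}-j_l$. If $v$ has support $U$, its prefix sum is constant on each range $[j_l,j_{l+1})$. It is non-zero for $l=1$ and cannot vanish on two consecutive ranges. So it is non-zero on at least $k/2$ of the ranges.

Call the ordering \emph{light} for $U$ if $\sum_{l\in J}g_l\le2\delta q$ for some $J\subset\{1,\dots,k\}$ with $|J|\ge k/2$. The gaps $g_0,\dots,g_k$ are exchangeable, so for fixed $J$ this sum is distributed as $j_{|J|}$. It is at most $2\delta q$ with probability at most $\binom{k}{|J|}(2\delta)^{|J|}$. The ordering is therefore light with probability at most $4^k(2\delta)^{k/2}=16^{-k}$.

At least half of the orderings are light for $U$ with probability at most $2^t16^{-kt/2}\le2^{-kt}$. Since $\sum_{k\ge1}q^k2^{-kt}<1$, we can avoid this for all $U$ at once. This proves (i).

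For (ii) we use the Beck-Fiala theorem \cite{BF}. It says that if each coordinate belongs to at most $\Delta$ sets of a family, then any real vector can be rounded to an integer vector so that its sum over each set changes by at most $\Delta$. Apply it to the dyadic intervals of the $t$ orderings. They have at most $t$ different lengths, so $\Delta\le t^2$. Every prefix is a disjoint union of at most $t$ of them.
\end{proof}

\subsection{A Torus of Primes}\label{torus}

Fix an even integer $r\ge4$, and put $m=r^3$ and $L=2r^5+1$. In the rest of this section, implied constants depend only on $r$.

By Maynard's theorem \cite[Theorem 3.2]{May}, there is $y=y(m)$ such that for all large $X$, some $P\in[X,2X]$ has $m$ distinct primes $p_1,\dots,p_m$ in $[P,P+y]$. Fix such primes. Their closeness is needed only for the tile in Section \ref{tiles}.

Let $V=\{0,\dots,r-1\}^m$. An \emph{arc} $e=(i,j)$ in direction $a$ joins $i\in V$ to the vertex $j$ obtained by adding one to $i_a$ modulo $r$. Put $c_e=p_a$ if $i_a=r-1$, and $c_e=1$ otherwise.

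\begin{definition}[Torus Nest]
The torus nest on $\Z^V$ consists of the coordinates $x_i$ and the forms
\[
u_{e,\lambda}=c_ex_i+\lambda x_j\qquad(e=(i,j)\text{ an arc},\ 1\le\lambda\le L).
\]
\end{definition}

Changing the lattice can move the factor $p_a$ around a cycle in direction $a$. Because $p_a$ is prime, it cannot be split among the arcs. The next lemma shows that these factors also cannot be gathered on a small set of vertices without making $I(\Lambda)$ very large.

\begin{lemma}[Heavy Vertex Lemma]\label{heavy}
There is $c_0=c_0(r)>0$ with the following property. Let $\Lambda\subset\Q^V$ be a lattice, and write $I(\Lambda)=P^{\kappa|V|}$ for the torus nest. Call $i\in V$ heavy if every $v\in\Lambda$ with $x_i(v)\ne0$ has $\|v\|\ge c_0P^{1-1/r}$. Then at most a fraction $(1+5\kappa)/r$ of the vertices are not heavy.
\end{lemma}

\begin{proof}
We first examine a single arc $e=(i,j)$. Write $c_e\,g(x_i)/g(x_j)=\beta_e/\alpha_e$ in lowest terms, put $\gamma_e=\ind_\Lambda(x_i,x_j)$, and drop the subscript $e$ for the moment. The form
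\[
f_\lambda=\beta\tilde x_i+\lambda\alpha\tilde x_j
\]
is a positive multiple of $u_\lambda$ and is integer valued on $\Lambda$. So $f_\lambda=h_\lambda\tilde u_\lambda$ for a positive integer $h_\lambda$. Taking $2\times2$ determinants gives
\begin{equation}\label{pairs}
\ind_\Lambda(u_\lambda,x_j)=\beta\gamma/h_\lambda,\qquad \ind_\Lambda(u_\lambda,x_i)=\lambda\alpha\gamma/h_\lambda.
\end{equation}
Both are integers and $\gcd(\alpha,\beta)=1$, so $h_\lambda$ divides $\lambda\gamma$. For $\lambda\ne\mu$ we have
\[
f_\lambda-f_\mu=(\lambda-\mu)\alpha\tilde x_j,\qquad \mu f_\lambda-\lambda f_\mu=(\mu-\lambda)\beta\tilde x_i.
\]
Each of $\tilde x_i,\tilde x_j$ takes the value $1$ on $\Lambda$, so $\gcd(h_\lambda,h_\mu)$ divides $\lambda-\mu$. A product of positive integers is at most their lcm times the product of their pairwise gcds. Hence $\prod_\lambda h_\lambda=O(\gamma)$, and the two smallest factors $h_\lambda,h_\mu$ are $O(\gamma^{1/(L-1)})$. If $x_i(v)\ne0$, the second identity now gives
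\[
\beta\le|\mu f_\lambda(v)-\lambda f_\mu(v)|=O\bigl(\gamma^{1/(L-1)}\|v\|\bigr).
\]
Thus, for a suitable $c_0$, the vertex $i$ is heavy whenever it is the tail of an arc with
\begin{equation}\label{goodarc}
\beta_e\ge P\quad\text{and}\quad\gamma_e\le P^{2r^4}.
\end{equation}

We next bound these numbers on average. Since $h_1$ divides $\gamma$, (\ref{pairs}) shows that each of $\alpha_e,\beta_e,\gamma_e$ is at most the index of a pair of forms with the same span as $x_i,x_j$. The arcs of one direction split into two perfect matchings. By (\ref{super}), the products over one direction satisfy
\begin{equation}\label{budget}
\prod_e\alpha_e,\quad\prod_e\beta_e,\quad\prod_e\gamma_e\ \le\ P^{2\kappa|V|}.
\end{equation}
In particular, at most $m\kappa|V|/r^4=\kappa|V|/r$ arcs in total fail the second condition in (\ref{goodarc}).

For the first condition, let $z_a(i)$ be the $p_a$-adic valuation of $g(x_i)$. On an arc $(i,j)$ in direction $a$, the valuation of $\beta_e/\alpha_e$ is $z_a(i)-z_a(j)$, plus one if $i_a=r-1$. These valuations sum to one around each cycle in direction $a$. On each such cycle, give an \emph{$a$-mark} to the tail of the arc with positive valuation and least $i_a$. This arc has $\beta_e\ge p_a\ge P$. Let $Y$ be the number of marks on a uniformly random vertex, so that $\E Y=m/r$.

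For $a\ne b$, let $E_{ab}$ count the arcs in direction $b$ along which $z_a$ changes. Each has $p_a\mid\alpha_e\beta_e$. So (\ref{budget}) gives $\sum_{a\ne b}E_{ab}\le4\kappa|V|$ for each $b$.

Consider an $r\times r$ plane in the directions $a,b$. Two neighboring $a$-cycles have their $a$-marks at the same value of $i_a$, unless $z_a$ changes along an arc joining them. So the number of $b$-cycles in this plane that contain an $a$-mark is at most one plus the number of such arcs. Every $b$-cycle has exactly one $b$-mark. Summing over planes, at most $|V|/r^2+E_{ab}$ vertices have both marks. Therefore
\[
\E Y^2\le\frac mr+\frac{m^2}{r^2}+4\kappa m,\qquad
\Pr(Y=0)\le\frac{\operatorname{Var}Y}{(\E Y)^2}\le\frac1{r^2}+\frac{4\kappa}r.
\]
Adding the fraction $\kappa/r$ found above completes the proof.
\end{proof}

\subsection{Tilings from Partial Fractions}\label{tiles}

\begin{definition}[Product Nest]
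Write $d=|V|q+d'$ with $q\ge1$ and $0\le d'<|V|$. A point of $\Z^d$ consists of blocks $x_i\in\Z^q$ for $i\in V$, and $d'$ spare coordinates. Each $w\in W$ from Lemma \ref{code} gives a map $\bar w:\Z^d\to\Z^V$ by $\bar w(x)=(w(x_i))_{i\in V}$. The product nest consists of the spare coordinates and all forms $\psi\circ\bar w$, with $\psi$ in the torus nest and $w\in W$.
\end{definition}

This nest has $n=\Theta(tq)$ forms. Its coefficients lie between $0$ and $\max(L,P+y)$.

A general tile can share the cost of $p_a$ equally among the $r$ arcs of a cycle. At vertex $i$ it will use about $P^{i_a/r}$ residue classes modulo $p_a$. To do so for all primes at once, put $\Pi=p_1\cdots p_m$ and define the surjective homomorphism
\[
\theta:\Z^{m+1}\to\Z,\qquad\theta(z)=\Pi\cdot\Bigl(z_0+\frac{z_1}{p_1}+\dots+\frac{z_m}{p_m}\Bigr).
\]

\begin{lemma}[Period Lemma]\label{period}
Let $1\le R_a\le p_a$ for $a=1,\dots,m$, and let $R_0\ge\max(\Pi,16m^2)$. Put $T=R_0\cdots R_m$ and $|z|=\max_{0\le a\le m}|z_a|/R_a$. There is an integer $N\in[T,2T]$ such that $\theta^{-1}(N\Z)$ contains $m+1$ independent vectors of norm $O(1)$.
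\end{lemma}

\begin{proof}
Put $c=1/(16m)$. Take $\Pi$ consecutive integers in $[T,2T]$, and choose $N$ uniformly among those coprime to $\Pi$. Suppose $0<|z|\le c$ and $\theta(z)=Nh$. If $h=0$, then $p_a\mid z_a$ for every $a\ge1$, which forces $z=0$. So
\[
0<|h|\le\Pi(cR_0+m)/T\le2c\prod_{a\ge1}(p_a/R_a).
\]
Fix $h$, and let $J$ be the set of $a$ with $p_a\nmid h$. For $a\in J$, the congruence $Nh\equiv z_a\Pi/p_a\pmod{p_a}$ requires $z_a\ne0$, and leaves at most $2cR_a$ residues for $N$. Hence some $z$ works for this $h$ with probability at most $\prod_{a\in J}(4cR_a/p_a)$. At most $4c\prod_{a\in J}(p_a/R_a)$ values of $h$ have a given $J$. The total probability is at most $4c(1+4c)^m<1$.

So for some $N$, all non-zero vectors of $\theta^{-1}(N\Z)$ have norm greater than $c$. This lattice has index $N\le2T$, and the unit ball has volume $2^{m+1}T$. By Minkowski's second theorem, the successive minima have product at most $2$. The largest is therefore at most $2c^{-m}$.
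\end{proof}

\begin{algorithm}[H]
\caption{Construct a tile for the product nest}\label{alg}
\begin{algorithmic}[1]
\State Input: a large integer $T$; put $\ell=P^{1/r}$
\For{$i\in V$}
\State $R_a\gets\ell^{i_a}$ for $a\ge1$, and $R_0\gets T/(R_1\cdots R_m)$
\State $N_i,\ b_0,\dots,b_m\gets$ the integer and vectors of Lemma \ref{period}; $S_i\gets\emptyset$
\For{each class in $\Z^q/N_i\Z^q$}
\State Represent it as $\theta(Z)$, with $Z\in\Z^{(m+1)\times q}$ and $\theta$ applied to each column
\State Write $Z=\sum_sb_s\xi_s^{\top}$ with $\xi_s\in\R^q$
\State $Z'\gets\sum_sb_s(\xi'_s)^{\top}$, with $\xi_s'$ from Lemma \ref{code}(ii)
\State Add $\theta(Z')$ to $S_i$
\EndFor
\EndFor
\State\Return $S=\prod_iS_i\times\{0,\dots,T-1\}^{d'}$
\end{algorithmic}
\end{algorithm}

\begin{proposition}\label{tile}
For all large $T$, Algorithm \ref{alg} returns a tile with $|S|\ge T^d$ and $\fp(S)=O(t^{3m+3}P^{1/r}T)$.
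\end{proposition}

\begin{proof}
The columns of $Z'-Z$ are integer combinations of the $b_s$. So $Z'$ is integral, and $\theta(Z')$ represents the same class as $\theta(Z)$. Thus $S$ contains exactly one point from each coset of $\bigoplus_iN_i\Z^q\oplus T\Z^{d'}$. It is a tile with at least $T^d$ points.

Let $\mathcal B_i$ be the box $\prod_{a\ge0}[-R_a,R_a]$ used at vertex $i$. Its half-widths are at least one and have product $T$. For $x\in S$ and $w\in W$, we have $w(x_i)=\theta(z)$, where $z=\sum_sw(\xi_s')b_s$ is an integer vector in $O(t^3)\mathcal B_i$. So $w(x_i)$ takes $O(t^{3m+3}T)$ values.

Now take an arc $e=(i,j)$ in direction $a$, and write $w(x_i)=\theta(z)$ and $w(x_j)=\theta(z')$ in this way. If $i_a<r-1$, the form $u_{e,\lambda}\circ\bar w$ has value $\theta(z+\lambda z')$. Both $\mathcal B_i$ and $\mathcal B_j$ lie in the box obtained by stretching coordinate $0$ of $\mathcal B_j$ by $\ell$. This gives $O(t^{3m+3}\ell T)$ values.

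If $i_a=r-1$, we use the identity $p_a\theta(z)=\theta(z^*)$, where
\[
z_0^*=p_az_0+z_1+\dots+z_m,\qquad z_b^*=(p_a-p_b)z_b\quad(b\ge1).
\]
Here $z_a^*=0$ and $|p_a-p_b|\le y$. Also $p_a=O(\ell^r)$, and the value of $R_0$ at $j$ is $\ell^{r-1}$ times its value at $i$. So $z^*+\lambda z'$ lies in $O(t^3)$ times the same stretched copy of $\mathcal B_j$, and the same count applies. Each spare coordinate takes $T$ values.
\end{proof}

\subsection{Combining the Two Obstructions}

\begin{proof}[Proof of Theorem \ref{main}]
Fix an even $r\ge168/(\delta\eps^2)$, and let $d$ be large in terms of $\eps$. In proving (b) we may assume $|S|\ge(M/dH)^d$. Then Lemma \ref{foot} applies with $C=(ndH)^d$ once $M$ is large. Using AM-GM in (\ref{rows}), the lattice $\Lambda$ generated by the edges satisfies
\begin{equation}\label{both}
I(\Lambda)\le(2nH)^d,\qquad|S|\cdot\prod_k\|v_k\|\le(2nM/d)^d.
\end{equation}
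For (a) we will take $T=\lceil M(dH)^{-\eps}\rceil$. It suffices to find a tile with at least $T^d$ points and footprint at most $\frac12(dH)^\eps T$.

First suppose $H\le d^{\eps/2}$. Use the nest $W$ of Lemma \ref{code} with $q=d$, whose coefficients are $0$ and $1$. Applying (ii) to $x/T$ gives a representative of each class $x+T\Z^d$ on which all forms have absolute value at most $t^3T$. These representatives form a tile of footprint at most $3t^3T$, proving (a). By (i), every edge has weight at least $\delta n$. So $|S|\le(2M/\delta d)^d$, and (b) follows from $(dH)^{1-\eps}\le d^{1-\eps/2}\le\delta d/2$.

Now suppose $H>d^{\eps/2}$. Choose the primes with $P\in[H/4,H/2]$, and use the product nest. Its coefficients are at most $H$, since $H$ is large. Proposition \ref{tile} proves (a).

For (b), write $I(\bar w(\Lambda))=P^{\kappa_w|V|}$, computed for the torus nest, and choose a basis attaining this value for each $w$. The $q$ prefix sums of one ordering are independent. So the corresponding $q$ bases, composed with their maps $\bar w$, form an independent set in the product nest. Apply (\ref{super}) and (\ref{both}), and average over the orderings:
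\[
\E_{w\in W}\,\kappa_w\le\frac d{|V|q}\cdot\frac{\log(2nH)}{\log P}\le\frac4\eps.
\]
By Lemma \ref{heavy}, vertex $i$ fails to be heavy for $\bar w(\Lambda)$ for at most a fraction $21/(\eps r)$ of the pairs $(i,w)$. Call $i$ \emph{bad} if it fails for more than a fraction $\delta/2$ of $W$. The fraction of bad vertices is at most $42/(\delta\eps r)\le\eps/4$.

The edges are independent, so at most $\eps d/4+|V|\le\eps d/3$ of them are supported on bad blocks and spare coordinates. These edges have weight at least one. Any other edge $v$ is non-zero on some block $i$ that is not bad. By Lemma \ref{code}(i), there are at least $\delta tq/2$ members $w$ for which coordinate $i$ of $\bar w(v)$ is non-zero and $i$ is heavy. Each contributes at least $c_0P^{1-1/r}$ to $\|v\|$. So $\|v\|=\Omega(nH^{1-1/r})$, and (\ref{both}) gives
\[
|S|^{1/d}=O\Bigl(\frac{nM}{d}\bigl(nH^{1-1/r}\bigr)^{-(1-\eps/3)}\Bigr)=O\Bigl(\frac{n^{\eps/3}M}{dH^{1-2\eps/3}}\Bigr).
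\]
Since $n=O(d\log d)$, this is at most $M(dH)^{-(1-\eps)}$ for large $d$.
\end{proof}

\section{A Power Law for Every Nest}

We now prove that $I\le\Kset^{\,d}$. Efficient sets will give a list of lattices whose indices are small on average. We then round the list to one lattice.

\subsection{Lattices from Sets}\label{sets}

Finite subsets of $\Q^d$ can be scaled into $\Z^d$. So $\Kset$ and $I$ are unchanged by rational changes of variables, by rescaling forms, and by deleting a form proportional to another.

In this subsection we assume that $d\ge2$ and that the nest is \emph{connected}: any two forms lie in a common circuit, that is, a minimal dependent set. We may also assume that no two forms are proportional, that each maps $\Z^d$ onto $\Z$, and that the coordinates are among the forms. Implied constants here may depend on everything except the position in a sequence of sets.

We use four standard facts about finite sets of integers \cite{TV06}. Write $E(X,Y)$ for the number of solutions of $x+y=x'+y'$ with $x,x'\in X$ and $y,y'\in Y$. By Cauchy-Schwarz, $E(X,Y)^2\le E(X,X)E(Y,Y)$.
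\begin{itemize}
\item (Ruzsa) $|X-Y|\,|Z|\le|X-Z|\,|Z-Y|$.
\item (Pl\"unnecke-Ruzsa) If $|X-X|=O(|X|)$, every fixed iterated sum and difference of $X$ has size $O(|X|)$.
\item (Balog-Szemer\'edi-Gowers) If $|X|\le M$ and $E(X,X)=\Omega(M^3)$, some $X'\subset X$ has $|X'|=\Omega(M)$ and $|X'-X'|=O(M)$.
\item (Freiman, with \cite[Theorem 1.9]{TV08}) If $|X-X|=O(|X|)$ and $\tau\ge1$ is fixed, then $X$ lies in a progression $\{\sum a_lb_l\mid |a_l|\le N_l\}$ of rank $O(1)$ and size $O(|X|)$, in which the sums with $|a_l|\le\tau N_l$ are distinct.
\end{itemize}

\begin{lemma}[Structure Lemma]\label{structure}
Let $K>\Kset$, and let $s_i\ge0$ have sum $d$. There is a sequence of sets $S$ with $|S|\to\infty$ and $\prod_i|\phi_i(S)|^{s_i}\le K|S|$, such that $A=\bigcup_i\phi_i(S)$ satisfies $|A-A|=O(|A|)$ and $|A|^d=O(|S|)$.
\end{lemma}

\begin{proof}
For some $\eta>0$ there is a sequence with $M=\fp(S)\to\infty$ and $|S|\ge(1/K+2\eta)M^d$. For $i\ne j$, fix a circuit containing $\phi_i,\phi_j$, with integer relation $\sum c_l\phi_l=0$. We claim that every $S'\subset S$ of size $\Omega(M^d)$ satisfies
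\begin{equation}\label{energy}
E\bigl(c_i\phi_i(S'),\,c_j\phi_j(S')\bigr)=\Omega(M^3),
\end{equation}
where $cX$ denotes a dilate. Indeed, remove a third form $\phi_k$ from the circuit and extend the rest to a basis. We can fix the values of the $d-2$ basis forms other than $\phi_i,\phi_j$ and retain $\Omega(M^2)$ points. These points have distinct pairs $(\phi_i,\phi_j)$. On them, $c_i\phi_i+c_j\phi_j$ is determined by $\phi_k$, so it takes at most $M$ values. Cauchy-Schwarz gives (\ref{energy}).

In particular, the Balog-Szemer\'edi-Gowers theorem applies to $\phi_i(S')$. Using it repeatedly, remove disjoint \emph{pieces} $X$ from $\phi_i(S)$, each with $|X|=\Omega(M)$ and $|X-X|=O(M)$. Stop when fewer than $\eta M^d/n$ points of $S$ map to the remainder. This produces $O(1)$ pieces for each $i$.

Discard the points that map to a remainder, and sort the others into \emph{cells} by the $n$ pieces containing their images. Pass to a subsequence on which the numbers of pieces are constant and each cell has size either $o(M^d)$ or $\Omega(M^d)$. Discard the cells of the first kind. Eventually at least $M^d/K$ points remain.

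For sets of size $\Theta(M)$, write $X\sim Y$ if $|X-Y|=O(M)$. By Ruzsa's inequality this relation is transitive. By the Pl\"unnecke-Ruzsa inequality, each piece is related to its dilate by any fixed non-zero integer. Let $X,Y$ be the $i$th and $j$th pieces of a remaining cell. By (\ref{energy}), $c_iX$ meets some translate of $-c_jY$ in a set $Z$ of size $\Omega(M)$. Hence $X\sim c_iX\sim Z\sim-c_jY\sim Y$.

So all pieces of a cell lie in one equivalence class. Merge the cells of each class $\alpha$ into a set $S_\alpha$. For fixed $i$, the images $\phi_i(S_\alpha)$ are disjoint. By weighted AM-GM,
\[
\sum_\alpha\prod_i|\phi_i(S_\alpha)|^{s_i}\le\sum_\alpha\Bigl(\sum_i\frac{s_i}d|\phi_i(S_\alpha)|\Bigr)^d\le M^d\le K\sum_\alpha|S_\alpha|.
\]
Some $S_\alpha$ therefore satisfies the required inequality. It has size $\Omega(M^d)$, and its images lie in $O(1)$ equivalent pieces. This gives the two bounds on $A$.
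\end{proof}

We also need the HBL inequality for finite groups. Christ \cite[Theorem 1.1]{Chr} proved that for homomorphisms $\phi_i$ of a finite abelian group and $s_i\in[0,1]$, the best constant in $\sum_x\prod_if_i(\phi_i(x))\le C\prod_i\|f_i\|_{1/s_i}$ is the maximum of $|G|\prod_i|\phi_i(G)|^{-s_i}$ over subgroups $G$. Let $Y$ be a random element of the group, and take $f_i$ to be the $s_i$th power of the law of $\phi_i(Y)$. Jensen's inequality, as in \cite{CC}, shows that some subgroup $G$ satisfies
\begin{equation}\label{christ}
\sum_is_i\log|\phi_i(G)|-\log|G|\le\sum_is_i\Ent(\phi_i(Y))-\Ent(Y),
\end{equation}
where $\Ent$ is Shannon entropy.

\begin{lemma}[Averaging Lemma]\label{average}
For every $K>\Kset$ and every probability distribution on bases, some lattice has $\E_B\log\ind_\Lambda(B)<\log K$.
\end{lemma}

\begin{proof}
Choose $K'>\Kset$ and $\eta>0$ with $\log K'+\eta<\log K$. Put $s_i=\Pr(\phi_i\in B)$, and take the sets $S$ of Lemma \ref{structure} for $K'$. Write $\phi_B=(\phi)_{\phi\in B}$, and for a random vector $X$ put
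\[
\mathcal C_B(X)=\sum_{\phi\in B}\Ent(\phi(X))-\Ent(\phi_B(X)).
\]
With $X$ uniform on $S$, we have $\E_B\,\mathcal C_B(X)\le\log K'$.

Apply Freiman's theorem to $A$, with $\tau$ the largest $\ell_1$ norm of a form. Let $\pi$ read off the coefficient on the longest side of the progression. This side has length tending to infinity. The coordinates of $X$ lie in $A$, so we may apply $\pi$ to each of them. By the choice of $\tau$, $\phi_i(\pi X)=\pi(\phi_i(X))$.

Let $Y_Q=\pi X\bmod Q$, an element of $(\Z/Q)^d$. The quantity $\mathcal C_B$ is the relative entropy of a joint law with respect to the product of its marginals. It cannot increase when a function is applied to each coordinate. So $\E_B\,\mathcal C_B(Y_Q)\le\log K'$ for every $Q$.

The set $S$ has density bounded below in the $d$th power of the progression. Once the longest side exceeds $Q$, every value of $Y_Q$ therefore has probability at most $C/Q^d$, with $C$ independent of $Q$ and $S$. Thus the deficiency $\Delta(Q)=d\log Q-\Ent(Y_Q)$ lies in $[0,\log C]$. Let $D\ge2$ be a multiple of every $\det B$. Taking $S$ far enough along the sequence, we find by pigeonhole a power $Q=D^j$, $j\ge1$, with $\Delta(Q)-\Delta(Q/D)\le\eta$.

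The kernel of $\phi_B$ on $(\Z/Q)^d$ has order $|\det B|$ and consists of multiples of $Q/D$. So reduction modulo $Q/D$ factors through $\phi_B$. A surjective homomorphism cannot increase deficiency, which gives
\[
\log(Q^d/|\det B|)-\Ent(\phi_B(Y_Q))\ge\Delta(Q/D)\ge\Delta(Q)-\eta.
\]
That is, $\Ent(\phi_B(Y_Q))\le\Ent(Y_Q)-\log|\det B|+\eta$. Averaging over $B$,
\[
\E_B\log|\det B|+\sum_is_i\Ent(\phi_i(Y_Q))-\Ent(Y_Q)\le\log K'+\eta.
\]
Take $G$ from (\ref{christ}), and let $\Lambda$ be its preimage in $\Z^d$. Then $|G|=Q^d/\operatorname{covol}(\Lambda)$ and $|\phi_i(G)|=Q/g(\phi_i)$. By (\ref{formula}) and $\sum s_i=d$, the left side of the last display is at least $\E_B\log\ind_\Lambda(B)$.
\end{proof}

\subsection{Rounding to One Lattice}

The next proof replaces pairs of lattices by their sum and intersection. It is a $p$-adic version of the procedure that \cite{DR} uses to move a dual solution onto a flag.

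\begin{lemma}[Rounding Lemma]\label{round}
Given lattices $\Lambda_1,\dots,\Lambda_k$, there is a lattice $\Lambda$ with $\ind_\Lambda(B)^k\le\prod_j\ind_{\Lambda_j}(B)^d$ for every basis $B$.
\end{lemma}

\begin{proof}
Fix a prime $p$ and localize all lattices at $p$. Let $\nu(\Lambda)$ and $f_B(\Lambda)\ge0$ be the $p$-adic valuations of the covolume and of $\ind_\Lambda(B)$. Scaling a lattice by $p$ leaves $f_B$ unchanged.

Replacing $\Lambda,\Lambda'$ by $\Lambda+\Lambda',\Lambda\cap\Lambda'$ preserves the total of $\nu$. The valuation of $g(\phi)$ for the sum is the smaller of the two old values. For the intersection it is at least the larger. By (\ref{formula}), the total of $f_B$ does not increase. Perform this replacement whenever two members of the list, after scaling by powers of $p$, are not nested.

To see that the process stops, let $p^{a_1},\dots,p^{a_d}$ be the elementary divisors of $\Lambda$ relative to $\Lambda_0=\Z_{(p)}^d$. The non-negative integer
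\[
\Psi(\Lambda)=d\sum_la_l^2-\nu(\Lambda)^2
\]
is unchanged by scaling. So we may suppose that both lattices being replaced lie in $\Lambda_0$. For $h\ge0$,
\[
\sum_l(a_l-h)_+=\nu(\Lambda\cap p^h\Lambda_0)-dh.
\]
The total of this quantity does not increase, because $(\Lambda+\Lambda')\cap p^h\Lambda_0$ contains $(\Lambda\cap p^h\Lambda_0)+(\Lambda'\cap p^h\Lambda_0)$. Since $a^2=a+2\sum_{h\ge1}(a-h)_+$ for integers $a\ge0$, the total of $\sum a_l^2$ does not increase either. The two values of $\nu$ move strictly apart and keep their sum, so the total of $\nu^2$ increases. Hence the total of $\Psi$ strictly decreases.

At the end, all scalings of the listed lattices form a chain. Members of a chain are determined by $\nu$, and scaling by $p$ adds $d$ to $\nu$. So at most $d$ lattices remain up to scaling, and one of them, $\Lambda^{(p)}$, occurs at least $k/d$ times. As $f_B\ge0$, it satisfies $kf_B(\Lambda^{(p)})\le d\sum_jf_B(\Lambda_j)$ for all $B$.

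For all but finitely many $p$, every $\Lambda_j$ localizes to $\Z_{(p)}^d$, and we take this as $\Lambda^{(p)}$. The $\Lambda^{(p)}$ are then the localizations of a single lattice $\Lambda$, which has the required property.
\end{proof}

\begin{proof}[Proof of Theorem \ref{power}]
First suppose the nest is connected and $d\ge2$. Let $K>\Kset$. The convex hull of the vectors $(\log\ind_\Lambda(B))_B$ contains a point with all coordinates below $\log K$. Otherwise a separating hyperplane would give a distribution on bases contradicting Lemma \ref{average}. We may take the weights of this point to be rational. This gives a list $\Lambda_1,\dots,\Lambda_k$ with $\prod_j\ind_{\Lambda_j}(B)\le K^k$ for every $B$. By Lemma \ref{round}, $I\le K^d$. Hence $I\le\Kset^{\,d}$. This also holds for $d=1$, where $I=1$.

In general, after a rational change of variables, the connected components of the nest use disjoint groups of variables. Let them have dimensions $d_j$, set losses $K_j\ge1$ and minimal indices $I_j$. A product lattice gives $I\le\prod I_j$. If $M=\fp(S)\to\infty$ and $|S|=\Omega(M^d)$, the projection of $S$ to each group of variables has size tending to infinity. That size is then at most $(1+o(1))M^{d_j}/K_j$, so $\Kset\ge\prod K_j$. Thus $I\le\prod K_j^{d_j}\le\Kset^{\,d}$.

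Proposition \ref{index} now gives $\Kpar\le d^{2d}\Kset^{\,d}$. With (\ref{trivial}), this yields $\Kpar/\Kset\le d^2\Kpar^{1-1/d}\le d^2(dH)^{d-1}$.
\end{proof}

\appendix
\section{Example: Two Loops and Four Arrays}\label{examples}

Our proof of Theorem \ref{main} needs very large $d$, but the separation is already visible with two loops. Let $p=a^2+b^2$ be prime, with $a,b\ge1$, and consider

\medskip
\noindent Loop over $x,y$\\
\hspace*{1cm}inner loop($A_1[x],\ A_2[y],\ A_3[ax+by],\ A_4[ay-bx]$)

\subsection{Parallelograms}

By (\ref{formula}), every lattice satisfies
\[
\frac{\ind_\Lambda(\phi_1,\phi_2)\,\ind_\Lambda(\phi_3,\phi_4)}{\ind_\Lambda(\phi_1,\phi_3)\,\ind_\Lambda(\phi_2,\phi_4)}=\frac p{b^2}.
\]
So $p$ divides one of the indices in the numerator, and $I\ge p$. Squares have loss at most $(a+b)^2\le2p$. By Proposition \ref{index},
\[
p\le\Kpar\le2p.
\]

\subsection{A Better Tile}

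Put $k=a+b$. For $N$ not divisible by $p$, let
\[
S=\{(aw_1-bw_2+jN,\ bw_1+aw_2)\mid 0\le w_1,w_2<N,\ 0\le j<k\}.
\]
The map $(w_1,w_2)\mapsto(aw_1-bw_2,\,bw_1+aw_2)$ has determinant $p$, so it is a bijection modulo $N$. Hence $S$ contains exactly one point from each coset of $kN\Z\times N\Z$. It is a tile with $kN^2$ points.

On $S$, the forms $x$ and $y$ each take at most $2kN$ values. The other two forms equal $pw_1+ajN$ and $pw_2-bjN$, and each takes at most $kN$ values. So $\Ktile\le4k\le4\sqrt{2p}$. Together with $I\le\Kset^2$, this gives
\[
\sqrt p\le\Kset\le\Ktile\le4\sqrt{2p}.
\]

Thus $\Kpar\ge\Ktile^2/32$ on a family with unbounded loss, and the square in Theorem \ref{power} is necessary. For large $H$, choose a prime $p\equiv1\pmod4$ between $H^2/4$ and $H^2$. Then $a,b\le H$ and $\Kpar/\Ktile\ge H/12$, while Theorem \ref{power} bounds this ratio by $8H$ for every nest with two loops.

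For instance, $a=110$ and $b=1$ give the prime $p=12101$ and $\Ktile\le444$. For large $N$, the tile above holds more than $27$ times as many iterations as any parallelogram with the same footprint.

\end{document}
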